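# Large Extrapolation Weights in Iterative Proximal Projection: Sharp Limits and Accelerated Sparse Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how much extrapolation the iterative proximal projection (IPP) algorithm of Ghayem et al. can tolerate. At the recommended step-sizes, the known convergence theorem allows a weight of about 0.01, whereas the algorithm is run with 0.95. We prove convergence under a much weaker bound, which is worst-case optimal for noiseless measurements at all step-sizes. For hard thresholding with unit step-sizes, the exact limit is 1/2 without noise, while with a positive error tolerance every positive weight can prevent convergence. These obstructions disappear for Gaussian measurements. With a number of measurements that is linear in the sparsity up to a logarithmic factor, IPP recovers the signal for every concave penalty and every weight up to the limit of linear stability. The rate is explicit, and extrapolation reduces the number of iterations per digit of accuracy from order $n/m$ to order $\sqrt{n/m}$.**

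***Index Terms*—Compressed sensing, proximal splitting, extrapolation, non-convex penalties, Kurdyka–Łojasiewicz property**

## I. Introduction

In compressed sensing, a sparse vector $x^\natural\in\mathbb R^n$ is estimated from measurements $y=Ax^\natural+e$, where $A\in\mathbb R^{m\times n}$, $m<n$, and $e$ is noise [2]. A standard formulation is

$$\min_x\ J(x)\quad\text{s.t.}\quad x\in\mathcal A_\epsilon\triangleq\{x:\|y-Ax\|\le\epsilon\},\tag{1}$$

where $J$ promotes sparsity. Non-convex choices, such as the $\ell_0$ function and the smoothly clipped absolute deviation (SCAD) penalty [3], avoid the bias of the $\ell_1$ norm.

Ghayem et al. [1] introduced IPP for (1). It alternates a proximal step and a projection, with step-sizes $\mu_z$ and $\mu_x$, and it extrapolates with a weight $w$. Their main theorem asserts convergence of each inner loop to a critical point if

$$0\le w<\frac1{\max(\mu_x,\mu_z)}-1.\tag{2}$$

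This range vanishes as the step-sizes approach 1, which is the intended regime. The theorem also does not identify the limit or show any benefit of extrapolation. An explicit rate is listed in [1] as an open problem.

In this paper, we first replace (2) by a larger range and prove that it is sharp in the noiseless case. We then go beyond this worst-case limit for Gaussian matrices. There we prove convergence to the true signal, with an explicit accelerated rate, for all $w\le1/\mu_x+1/\mu_z-1$. The main tool is a Lyapunov function in which the convex and concave parts of the penalty are evaluated at different points. It gives error bounds that are uniform in $w$, even for discontinuous thresholding.

Section II states the results and relates them to earlier work. Section III evaluates the bounds at the parameters of [1], and Section IV lists what remains open. The proofs are in the appendices.

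We write $\|\cdot\|$ for the Euclidean norm, $x^i$ for an entry of $x$, $x_S$ for a subvector, and $\|x\|_H^2=\langle Hx,x\rangle$. The indicator function of a set $\mathcal C$ is $\iota_{\mathcal C}$, the projection onto it is $\mathcal P_{\mathcal C}$, and $\partial$ is the limiting subdifferential [4].

## II. Convergence of Iterative Proximal Projection

### A. Background

Let $J:\mathbb R^n\to[0,\infty]$ be proper and lower semicontinuous, let $\mathcal A_\epsilon\ne\emptyset$, and let $\mu_x,\mu_z\in(0,1]$. Write $\operatorname{prox}_g(v)=\operatorname{argmin}_z\{g(z)+\frac12\|z-v\|^2\}$. An inner loop of IPP with parameter $\alpha>0$ performs

$$\begin{cases}\tilde x_k=x_k+w(x_k-x_{k-1}),\\ z_{k+1}\in\operatorname{prox}_{\mu_z\alpha J}\big((1-\mu_z)z_k+\mu_z\tilde x_k\big),\\ x_{k+1}=\mathcal P_{\mathcal A_\epsilon}\big((1-\mu_x)x_k+\mu_xz_{k+1}\big).\end{cases}\tag{3}$$

A tilde always denotes this extrapolation. The full algorithm starts from $x_{-1}=x_0=z_0=A^\dagger y$ and runs inner loops with decreasing $\alpha$, each continuing from the previous one. The cost function of a loop is

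$$F(x,z)=\alpha J(z)+\iota_{\mathcal A_\epsilon}(x)+\tfrac12\|x-z\|^2 .$$

A *desingularizer* is a continuous concave function $\varphi$ on some $[0,\eta)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\eta)$. A function $f$ has the Kurdyka–Łojasiewicz (KL) property at $\bar u$ if, with $f_0=f(\bar u)$, some desingularizer satisfies

$$\varphi'(f(u)-f_0)\operatorname{dist}(0,\partial f(u))\ge1\quad\text{when }0<f(u)-f_0<\eta,\tag{4}$$

for $u$ near $\bar u$. It has exponent $\theta$ if one can take $\varphi(t)=ct^{1-\theta}$. We use two known facts about proper lower semicontinuous functions.

- **(K1)** If $f=f_0$ on a compact set and has the KL property there, then one desingularizer gives (4) on a neighborhood of that set [5, Lemma 6].
- **(K2)** If $f$ is semialgebraic, then for every $f_0$ and every bounded set, one desingularizer gives (4) on that set [6].

### B. Arbitrary measurement matrices

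Put

$$a=\frac1{\mu_z}-1,\qquad b=\frac1{\mu_x}-1,\qquad W=1+a+b.$$

Call $\rho\in[0,1/\mu_z]$ *admissible* if $\alpha J+\frac\rho2\|\cdot\|^2$ is convex or if $\rho=1/\mu_z$. The latter value is thus admissible for every $J$. With $\kappa=1+2a-\rho\ge a$ and $\beta=1+2b$, define

$$w_*(\rho)=\begin{cases}\dfrac{\kappa+\beta}2=W-\dfrac\rho2&\text{if }\epsilon=0\text{ or }\kappa\ge\beta,\\[2mm] \sqrt{\kappa\beta}&\text{otherwise.}\end{cases}\tag{5}$$

**Theorem 1.** *Let $\rho$ be admissible, let $0\le w<w_*(\rho)$, and let $u_k=(x_k,z_k)$ be generated by (3) from any starting state. Assume one of the following:*

1. *$F$ has the KL property, and either $J$ is coercive or $\{u_k\}$ is bounded.*
2. *$J(z)=\sum_i\phi(z^i)$, where $\phi$ is finite, semialgebraic, and constant outside a bounded interval. This includes $\ell_0$ and SCAD.*

*Then $\sum_k\|x_{k+1}-x_k\|<\infty$, the sequence $\{u_k\}$ is bounded, and its cluster points are critical points of $F$.*

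*If $\kappa>0$, in particular if $\mu_z<1$, then $u_k$ converges to a critical point $u^*$. If moreover $F$ has exponent $\theta$ at $u^*$, then:*

- *for $\theta=1/2$, $\|u_k-u^*\|=O(\tau^k)$ with some $\tau<1$;*
- *for $\theta\in(1/2,1)$, $\|u_k-u^*\|=O(k^{-(1-\theta)/(2\theta-1)})$.*

*Proof:* See Appendix A.

**Remark 1.** Condition (2) reads $w<\min(a,b)$. For $\mu_z<1$ we have $w_*(\rho)\ge\sqrt{a(1+2b)}>\min(a,b)$, so the new range is always strictly larger.

The exponents $\theta<1/2$ listed in [1] cannot occur. Indeed, if $(x^*,z^*)$ is critical and $v\in\ker A$, then $F(x^*+v,z^*)=F(x^*,z^*)+\frac12\|v\|^2$, and $(v,-v)$ is a subgradient at that point.

**Remark 2.** In [1, Lemma 2], boundedness of the iterates is deduced from boundedness of $\mathcal A_\epsilon$. That set is unbounded, since $m<n$. Case 2 of Theorem 1 closes this gap for the penalties used there.

The next theorem shows that (5) reflects real obstructions.

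**Theorem 2.** *In each of the following situations, there are a problem satisfying assumption 1 or 2 of Theorem 1 and a starting state for which $\{x_k\}$ does not converge.*

*(a) The numbers $\mu_x,\mu_z\in(0,1]$, $\epsilon\ge0$ and $\rho\in[0,1/\mu_z]$ are arbitrary, and $w>W-\rho/2$. The problem can be chosen with $\alpha J+\frac\rho2\|\cdot\|^2$ convex.*

*(b) $J=\|\cdot\|_0$, $\mu_x=\mu_z=1$, and either $\epsilon=0$ and $w>1/2$, or $\epsilon>0$ and $w>0$. The failure persists for all step-sizes sufficiently close to 1.*

*(c) $\epsilon>0$, $\mu_x=1$, and $6\sqrt a<w\le1$.*

*Proof:* See Appendix B.

By (a), the first line of (5) is sharp. By (b), both lines are sharp for hard thresholding with unit step-sizes, where they equal $1/2$ and $0$. By (c), the value $w_*=\sqrt a$ for general $J$ and $\mu_x=1$ has the correct order as $a\to0$.

### C. Gaussian measurement matrices

Let $m\le n/2$, and let $A$ have independent $\mathcal N(0,1)$ entries. Fix $x^\natural$ with support $S$ of size $s\ge1$, and fix $e$ with $\|e\|\le\epsilon$. Put $x_{\min}=\min_{i\in S}|(x^\natural)^i|$.

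We run the full algorithm with $L$ loops. As in [1, Remark 1], the first $L-1$ loops initialize the last one, which is not stopped. Their lengths may be fixed in advance or chosen by a deterministic rule from the norms $\|x_k-x_{k-1}\|$.

In loop $j$, let $\alpha J(z)=\sum_i\phi_j(|z^i|)$. Here $\phi_j:[0,\infty)\to[0,\infty)$ is concave, non-decreasing and not identically zero, with $\phi_j(0)=0$. This covers $\ell_p$ for $0\le p\le1$, SCAD, capped $\ell_1$ and the logarithmic penalty. Ties in the proximal mapping are broken by a fixed entrywise rule.

The *threshold* of loop $j$ is

$$t_j=\inf_{u>0}\Big\{\frac u2+\frac{\mu_z\phi_j(u)}u\Big\}>0.\tag{6}$$

Comparing objective values shows that an entry $v$ is mapped to zero if $|v|<t_j$, and only if $|v|\le t_j$. Define

$$\delta=\frac mn,\qquad\gamma=W-w+\delta,\qquad r=\min\Big(\gamma,\frac\delta\gamma\Big),$$

$$R_j=\frac{\sqrt s\,t_j}\delta,\qquad\nu=\max\Big(1,\frac{\sqrt\delta}\gamma\Big)\frac\epsilon{\sqrt m}.$$

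**Theorem 3.** *There are $C,c>0$, depending only on $\mu_x$ and $\mu_z$, with the following property. Let $0\le w\le W$, and assume that:*

- *$t_1\ge6\delta(\|x^\natural\|+\epsilon/\sqrt m)$, $\ t_j/2\le t_{j+1}\le t_j$, and $R_L\ge\nu$;*
- *the first $L-1$ loops always have at least $C/r$ iterations each and at most $K$ in total, where $K\ge1/r$ is an integer;*
- *$m\ge Cs\log(nK)$.*

*Then the following hold with probability at least $1-e^{-cm/s}$.*

*(a) Every iterate with $1\le k\le K$ that is produced in loop $j$ satisfies*

$$\operatorname{supp}z_k\subseteq S,\qquad\|x_k-x^\natural\|+\|z_k-x^\natural\|\le CR_j.\tag{7}$$

*(b) Suppose also that $t_L\ge C\delta\nu$, that $CR_L<x_{\min}$, and that $\phi_L$ is constant on $[x_{\min}-CR_L,\infty)$. Then (7) holds for all $k\geq1$. If $\epsilon=0$, then*

$$\|x_k-x^\natural\|+\|z_k-x^\natural\|\le C(1-cr)^{k-K}R_L\qquad(k\ge K).$$

*If $\epsilon>0$ and $w<w_*(0)$, then $x_k$ and $z_k$ converge to a common limit $\bar x$. It has support $S$ and satisfies $\|\bar x-x^\natural\|\le C\epsilon/\sqrt m$, and $(\bar x,\bar x)$ is a local minimizer of $F$.*

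*Proof:* See Appendix C.

**Remark 3.** We always have $w_*(0)\ge1$, and $w_*(0)=W$ if $\mu_z\le\mu_x$. So all conclusions apply to hard thresholding with any $w<1$, in contrast with Theorem 2(b). For $\ell_0$ and SCAD, the extra assumptions in (b) ask that the last threshold be large relative to the noise and small relative to $x_{\min}$.

**Remark 4.** If the threshold is halved after each loop, an error of order $R_L$ is reached in $O(r^{-1}\log(2R_1/R_L))$ iterations. For $w=0$, the factor $r^{-1}$ is of order $n/m$. For

$$w=W-\sqrt{m/n},$$

it is at most $2\sqrt{n/m}$.

The following proposition shows that this gain is real, and that $x^\natural$ repels the iterates once $w$ is slightly above $W$. Its spectral assumption holds on the event used in Theorem 3.

**Proposition 1.** *Let $\epsilon=0$ and $\delta<1/2$. Suppose that $(A^\dagger A)_{SS}$ has spectrum in $[\delta/2,2\delta]$, that $\phi_L$ is constant on a neighborhood of $[x_{\min},\infty)$, and that the last loop converges to $(x^\natural,x^\natural)$.*

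- *If $w>W/(1-2\delta)$, then the iterates are eventually constant.*
- *If $w=0$ and $\mu_x=\mu_z=1$, then $\|z_{k+1}-x^\natural\|\ge(1-2\delta)\|z_k-x^\natural\|$ for all large $k$.*

*Proof:* See Appendix C.

### D. Relation to prior art

*1) Inertial proximal methods:* Adding a multiple of the squared step to the cost is a standard device [8], [9], [11], and the KL argument in Appendix A follows [5], [7]. The number $1/2$ appears in [8], [9] as a bound on the inertia of a non-convex block, but there it is approached only as the step-size vanishes. Extrapolating the other block is also used in the Gauss–Seidel method of [10].

If $\mu_x=\mu_z=1$ and $\rho<1$, then (3) is an extrapolated projected gradient method on a Moreau envelope. In that special case, the value $\sqrt{\kappa\beta}=\sqrt{1-\rho}$ is the threshold of Wen, Chen and Pong [11]. Their smoothness assumption excludes hard thresholding.

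*2) Cycling:* Cycles on roots of unity were used for the heavy-ball method by Goujaud, Taylor and Dieuleveut [12], and our polygonal examples borrow that idea. Theorem 2 adds the two-block threshold, the realization by the $\ell_0$ function itself, and a separate mechanism that works for every $w>0$.

*3) Recovery guarantees:* Hesse, Luke and Neumann [13] prove global linear convergence of alternating projections for sparse affine feasibility, without extrapolation. Their conditions require $\|A^\dagger Av\|^2>\frac12\|v\|^2$ for sparse $v\neq0$, which forces $m>n/2$ by taking the trace.

Khanna and Kyrillidis [14] analyze hard thresholding with momentum, without obtaining a better rate than for the plain method. The method of [15] retunes its parameters once consecutive supports agree. Decreasing thresholds are analyzed with acceleration for the convex $\ell_1$ penalty in [16], and without momentum for soft and hard thresholding in [17]. Comparison with an iteration confined to the true support is an idea used by Tropp and Gilbert [18].

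Theorem 3 treats a constant weight, with no restart, uniformly over concave penalties. Its acceleration is relative to IPP without extrapolation. We do not claim an advantage over hard thresholding with a tuned gradient step [2].

## III. Numerical Comparison of the Bounds

Table I evaluates the bounds at $\mu_x=\mu_z=0.99$, the value suggested in [1]. For SCAD with shape parameter $a_{\rm s}$ in its standard normalization, $\rho=1/(a_{\rm s}-1)$ is admissible. The entries are computed from the formulas and are not simulation results.

TABLE I: Upper limits on $w$, rounded down.

| Setting | Condition (2) | Theorem 1 | Theorem 3 |
|---|---|---|---|
| $\ell_0$, $\epsilon=0$ | 0.010 | 0.515 | 1.020 |
| $\ell_0$, $\epsilon>0$ | 0.010 | 0.101 | 1.020 |
| SCAD, $a_{\rm s}=25$, $\epsilon=0$ | 0.010 | 0.999 | 1.020 |
| SCAD, $a_{\rm s}=30$, $\epsilon>0$ | 0.010 | 1.002 | 1.020 |

For these SCAD penalties, the weight $0.95$ used in [1] is covered for every matrix. For hard thresholding, it is covered under the assumptions of Theorem 3.

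## IV. Conclusions and Future Works

We determined the worst-case limit on the extrapolation weight of IPP for noiseless measurements, and enlarged the known range for noisy ones. For Gaussian measurements, we proved recovery for all $w\le W$, with a square-root acceleration.

Several questions remain open. We have not treated the endpoint $w=w_*$, nor found the exact limit when $\epsilon>0$ and $0<\kappa<\beta$. Theorem 2(a) concerns a class of penalties, so a particular penalty may tolerate more. Finally, Theorem 3 concerns a fixed signal and has unoptimized constants. It does not explain the recovery observed in [1] for $s$ close to $m/2$.

## Appendix A: Proof of Theorem 1

Write $F_k=F(u_k)$, $d_k=x_k-x_{k-1}$, $h_k=z_k-z_{k-1}$ and $D_k=\|d_k\|+\kappa\|h_k\|$. In this appendix, $C$ and $c$ are positive constants independent of $k$. The updates (3) are equivalent to

$$z_{k+1}\in\operatorname*{argmin}_z\ \alpha J(z)+\tfrac12\|z-\tilde x_k\|^2+\tfrac a2\|z-z_k\|^2,\tag{8}$$

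$$x_{k+1}=\operatorname*{argmin}_{x\in\mathcal A_\epsilon}\ \tfrac12\|x-z_{k+1}\|^2+\tfrac b2\|x-x_k\|^2.\tag{9}$$

**Lemma 1.** *There is $c_0\in\mathbb R$ such that $E_k=F_k+c_0\|d_k\|^2$ satisfies $0\le E_{k+1}\le E_k-cD_{k+1}^2$ for $k\ge2$.*

*Proof:* Put $X=\|d_k\|^2$, $Y=\|d_{k+1}\|^2$ and $Z=\|h_{k+1}\|^2$. The objective of (8) at $z_k$ exceeds its minimum by at least $\frac12(1+a-\rho)Z$. This follows from strong convexity if $\rho<1+a$, and is trivial otherwise. Likewise, the objective of (9) at $x_k$ exceeds its minimum by at least $\frac12(1+b)Y$. Adding these inequalities gives

$$2F_{k+1}+\kappa Z+\beta Y\le2F_k+2w\langle d_k,h_{k+1}\rangle.\tag{10}$$

Non-expansiveness of the projection gives $Y\le(1-\mu_x)X+\mu_xZ$, that is,

$$Z\ge(1+b)Y-bX.\tag{11}$$

We now derive

$$2F_{k+1}+c_1Z+c_2Y\le2F_k+c_3X,\tag{12}$$

with $c_2>\max(c_3,-b^2)$ and $c_1\ge0$, where $c_1>0$ if $\kappa>0$. Three cases cover (5).

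*Case $w^2<\kappa\beta$.* Choose $\tau\in(w^2/\beta,\kappa)$ and bound the last term of (10) by $\tau Z+w^2X/\tau$. This gives $(c_1,c_2,c_3)=(\kappa-\tau,\beta,w^2/\tau)$.

*Case $\kappa\ge\beta$.* Bound the last term by $wX+wZ$, and apply (11) to the part $\tau Z$ with $\tau=(\kappa-\beta)/2$. Then $c_2=\beta+\tau(1+b)$, $c_3=w+\tau b$, and $c_1=c_2-c_3=w_*-w$.

*Case $\epsilon=0$.* By (9), the vector $h_{k+1}-(1+b)d_{k+1}+bd_k$ is orthogonal to $\ker A$, which contains $d_k$. Hence

$$2\langle d_k,h_{k+1}\rangle\le(1+b)Y+(1-b)X.$$

Choose $\tau\in[0,\kappa]$ with $\tau>2w-\beta$, and with $\tau<\kappa$ if $\kappa>0$. Applying (11) to $\tau Z$ gives

$$c_1=\kappa-\tau,\qquad c_2=\beta+(\tau-w)(1+b),\qquad c_3=\tau b+w(1-b).$$

Here $c_2-c_3=\beta+\tau-2w>0$ and $c_2+b^2=(1+b)(1+b+\tau-w)>0$.

Finally, take $2c_0\in(\max(c_3,-b^2),c_2)$. The decrease follows from (12). Optimality in (9) gives $\langle z_k-x_k-bd_k,d_k\rangle\ge0$. Thus $\|x_k-z_k\|\ge b\|d_k\|$, and $E_k\ge0$. ∎

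Consequently, $E_k$ decreases to a limit $E$, $D_k\to0$, and $F_k\to E$. In particular, $J(z_k)$ and $x_k-z_k$ are bounded, so $\{u_k\}$ is bounded if $J$ is coercive.

The optimality conditions of (8) and (9) give

$$(-bd_k,\ wd_{k-1}-d_k-ah_k)\in\partial F(u_k).$$

Since $a\le\kappa$, it follows that

$$\operatorname{dist}(0,\partial F(u_k))\le C(D_k+D_{k-1}).\tag{13}$$

Suppose $u_k\to\bar u=(\bar x,\bar z)$ along a subsequence. The arguments of the proximal mappings producing these $z_k$ are bounded, because $D_k\to0$. Comparing $z_k$ with $\bar z$ in the proximal problem gives $\limsup J(z_k)\le J(\bar z)$. By lower semicontinuity, $F(\bar u)=E$. Then (13) shows that $\bar u$ is critical.

**Lemma 2.** *One desingularizer gives (4), with $f=F$ and $f_0=E$, at $u_k$ for all large $k$.*

*Proof:* Under assumption 1, apply (K1) to the set of cluster points.

Under assumption 2, let $\phi(t)=\phi_\infty$ for $|t|>R$. For an index set $I$, define $F_I$ from $F$ by replacing $\phi(z^i)$ with $\phi_\infty$ for $i\notin I$. Consider the indices $k$ for which $\{i:|z_k^i|\le R\}=I$. For these, $F=F_I$ near $u_k$.

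The function $F_I$ is invariant under translation by $(v,v)$ whenever $Av=0$ and $v_I=0$. The vectors $(z_k)_I$, $x_k-z_k$ and $Az_k=Ax_k+A(z_k-x_k)$ are bounded. So such translations move all these $u_k$ into one bounded set, without changing the values or subgradients of $F_I$. Apply (K2) to each $F_I$, and add the finitely many desingularizers. ∎

Put $t_k=E_k-E$. If some $t_k$ is zero, then $D_j=0$ for $j>k$, and all claims follow. Otherwise, for each $k$, either $|c_0|\|d_k\|^2\ge t_k/2$ or $F_k-E\ge t_k/2$. With $\Phi(t)=2\varphi(t/2)+2\sqrt t$, Lemma 2 and (13) therefore give, for large $k$,

$$\Phi'(t_k)(D_k+D_{k-1})\ge c.\tag{14}$$

By concavity of $\Phi$ and Lemma 1,

$$D_{k+1}^2\le C(D_k+D_{k-1})\big(\Phi(t_k)-\Phi(t_{k+1})\big).$$

Hence $D_{k+1}\le\frac14(D_k+D_{k-1})+C(\Phi(t_k)-\Phi(t_{k+1}))$. Summation yields

$$\sum_{j>k}D_j\le D_k+D_{k-1}+C\Phi(t_k).\tag{15}$$

Thus $\{x_k\}$ has finite length and $\{z_k\}$ is bounded. If $\kappa>0$, then $\{z_k\}$ also has finite length.

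For the rates, take $\varphi(t)=ct^{1-\theta}$ with $\theta\ge1/2$. By (14) and Lemma 1, $t_k^{2\theta}\le C(t_{k-2}-t_k)$. This standard recursion [7], applied to even and odd $k$, gives geometric decay for $\theta=1/2$, and $t_k=O(k^{-1/(2\theta-1)})$ for $\theta>1/2$. By (15), $\|u_k-u^*\|\le Ct_{k-2}^{1-\theta}$. ∎

## Appendix B: Proof of Theorem 2

We identify $\mathbb R^2$ with $\mathbb C$ when convenient.

### A. Part (a)

Take $\alpha=1$, $A=(0,0,1)$, $y=0$ and $J(z)=J_0(z^1,z^2)+|z^3|$. Iterates that start in the plane $\ker A$ stay there, and the projection acts on them as the identity.

For $\omega$ near 1, put $q=1-1/\omega$, $z_k=\omega^k$ and $x_k=\omega^k/(1+bq)$. These satisfy (9). The stationarity condition of (8) becomes $\nabla J_0(z_{k+1})=\Gamma z_{k+1}$, where

$$\Gamma=\frac{(1-q)(1+wq)}{1+bq}-1-aq=(w-W)q+O(|q|^2).$$

If $w>W$, choose a real $\omega>1$ so close to 1 that $\Gamma>0$. Then $J_0=\frac\Gamma2|z|^2$ gives a divergent trajectory.

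Now let $W-\rho/2<w\le W$. After decreasing $\rho$ slightly, we may assume $\rho<1+a$. Take $\omega=e^{\mathrm i\vartheta}$ with $\vartheta=2\pi/N$. Then

$$\arg(\rho+\Gamma)=(w-W)\vartheta/\rho+O(\vartheta^2),$$

which has modulus less than $\vartheta/2$ for large $N$. Define

$$J_0(z)=\max_j\big\langle(\rho+\Gamma)\omega^j,z\big\rangle-\tfrac\rho2|z|^2+\rho\max(|z|^2-4,0)+2\rho.$$

This function is non-negative, coercive and semialgebraic, and $J_0+\frac\rho2|\cdot|^2$ is convex. At $z=\omega^k$, the maximum is attained only for $j\equiv k \pmod N$, so $\nabla J_0(\omega^k)=\Gamma\omega^k$. Since (8) is strongly convex, $z_{k+1}$ is its unique solution. The trajectory is periodic and non-constant.

### B. Part (b)

Let $\mathcal K=\mathbb R^2$ if $\epsilon=0$, and $\mathcal K=[-1,1]\times\mathbb R$ if $\epsilon>0$. Let $V\in\mathbb R^{N\times2}$ have rows that sum to zero, and let $\theta\in\mathbb R^N$. Let $\sigma(\xi)\in\{0,1\}^N$ mark the positive entries of $V\xi-\theta$. A *strict cycle* is a non-constant periodic sequence with

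$$\xi_{k+1}=\mathcal P_{\mathcal K}\big(V^T\sigma(\tilde\xi_k)\big),$$

such that no entry of any $V\tilde\xi_k-\theta$ is zero.

**Lemma 3.** *A strict cycle yields a non-convergent trajectory of (3) with $J=\|\cdot\|_0$ and $n=N+2$, for all $\mu_x,\mu_z\le1$ sufficiently close to 1.*

*Proof:* Choose $r_0>0$ smaller than a third of the distance between any two distinct points of the cycle. Decrease it so that perturbing $\xi_{k-1}$ and $\xi_k$ by at most $r_0$ keeps the entries of $V\tilde\xi_k-\theta$ bounded away from zero. Set

$$\alpha=t^2/2,\qquad\Pi(\xi)=\big(\xi,\ t\mathbf 1+t^{-1}(V\xi-\theta)\big).$$

First take unit step-sizes and the constraint set $\Pi(\mathcal K)$. The proximal mapping is hard thresholding at level $t$. Our induction hypothesis is that $x_{k-1}$ and $x_k$ are feasible, that their first two coordinates are within $r_0$ of $\xi_{k-1}$ and $\xi_k$, and that $\|z_k\|_\infty\le2t$.

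Write $\sigma=\sigma(\tilde\xi_k)$. For large $t$, thresholding removes the first two entries of $\tilde x_k$ and keeps exactly those marked by $\sigma$. So $z_{k+1}=(0,\ t\sigma+O(1/t))$. Since $V^T\mathbf 1=0$,

$$\|\Pi(\xi)-z_{k+1}\|^2=\|\xi-V^T\sigma\|^2+\text{const}+P(\xi),$$

where $P$ is a quadratic polynomial with coefficients $O(t^{-2})$. For large $t$, the minimizer over $\mathcal K$ is within $r_0/2$ of $\xi_{k+1}$, and $\|z_{k+1}\|_\infty\le3t/2$. Fix such a $t$. The hypothesis is then reproduced with a margin.

For $\epsilon=0$, the set $\Pi(\mathcal K)$ is an affine plane, so it has the form $\mathcal A_0$ with $m=N$. For $\epsilon>0$, replace it by

$$\big\{x=(\xi,x'):\ (\xi^1)^2+\Theta^2\|x-\Pi(\xi)\|^2\le1\big\}.$$

After scaling, this has the form $\mathcal A_\epsilon$ with $m=N+1$. It contains $\Pi(\mathcal K)$ and lies within distance $1/\Theta$ of it. The projections onto the two sets are therefore uniformly close on bounded sets when $\Theta$ is large.

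Under the induction hypothesis, all quantities are bounded, and the entries being thresholded stay away from the threshold. So taking $\Theta$ large and the step-sizes close to 1 changes one iteration by an arbitrarily small amount, uniformly. The margin absorbs this change. The induction continues forever, and $x_k$ does not converge. ∎

*A strict cycle for $\epsilon=0$ and $w>1/2$.* Let $\omega=e^{\mathrm i\vartheta}$ with $\vartheta=2\pi/N$, and $q=1-\bar\omega$. Let $V$ have rows $\omega^j$, and put $\xi_k=\omega^k$. Then $\tilde\xi_k=(1+wq)\omega^k$. Choose $N$ such that

$$\vartheta/2<\arg(1+wq)<3\vartheta/2.$$

For $w<1$, any large $N$ works, since the argument is $w\vartheta+O(\vartheta^2)$. For $w\ge1$, take $N=8$. The left inequality is equivalent to $2w\cos\vartheta>1$, and the right one holds because $\arg q=3\vartheta/2$.

Now $\langle\omega^j,\tilde\xi_k\rangle$ has its unique maximum at $j\equiv k+1$. Give all entries of $\theta$ one value strictly between the largest and the second largest of these inner products. Then $V^T\sigma(\tilde\xi_k)=\omega^{k+1}$.

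*A strict cycle for $\epsilon>0$ and $w>0$.* Take $\ell>9+6/w$. Let $V$ have the rows $\pm(1,1)$, with entries $0$ in $\theta$, and the rows $\pm(\ell,-3)$, with entries $\ell(1+w)$. Put

$$\xi_0=(1,1),\qquad\xi_1=(1,-2),\qquad\xi_{k+2}=-\xi_k.\tag{16}$$

At $\tilde\xi_0=(1+2w,1-w)$, exactly the rows $(1,1)$ and $(\ell,-3)$ are marked. Their sum $(1+\ell,-2)$ projects to $\xi_1$. At $\tilde\xi_1=(1,-2-3w)$, only the row $-(1,1)=\xi_2$ is marked, because $6+9w<\ell w$. All inequalities are strict, and symmetry gives the other two steps.

### C. Part (c)

Take $\alpha=1$, $A=(\epsilon,0)$ and $y=0$, so that $\mathcal A_\epsilon=[-1,1]\times\mathbb R$. Let $x_k=\xi_k$ as in (16). With $\ell=9/w$, put

$$z_0=(1,1),\qquad z_1=(1+\ell,-2),\qquad z_{k+2}=-z_k.$$

Then $x_k=\mathcal P_{\mathcal A_\epsilon}(z_k)$. Let $\chi$ equal $0$ at $\pm z_0$, $\ell(1+w)$ at $\pm z_1$, and $\infty$ elsewhere. Set $J=\chi-\frac12\|\cdot\|^2+\frac12\|z_1\|^2\ge0$.

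Problem (8) maximizes

$$\langle z,\tilde x_k\rangle-\chi(z)-\tfrac a2\|z-z_k\|^2.$$

Without the last term, the values at $z_0,z_1,-z_0$ are $2+w,\ 8+4w,\ -2-w$ for $k=0$. They are $-1-3w,\ 6w-4,\ 1+3w$ for $k=1$. The value at $-z_1$ is below $-1$ in both cases. So $z_{k+1}$ wins by at least 2.

The last term lowers the value at $z_{k+1}$ by at most $61a/w^2<2$, and it raises no other value. By symmetry, the sequence is a periodic trajectory. ∎

## Appendix C: Proofs of Theorem 3 and Proposition 1

In this appendix, $C$ and $c$ depend only on $\mu_x$ and $\mu_z$, and may change from line to line. The constant $C$ in the statement of Theorem 3 is chosen last.

### A. Two deterministic lemmas

**Lemma 4.** *Fix a loop with penalty $\phi$ and threshold $t$, and put $\lambda=t/\mu_z$. There is a convex $\lambda$-Lipschitz function $\psi$ on $\mathbb R$ such that, whenever $z\in\operatorname{prox}_{\mu_z\phi(|\cdot|)}(v)$,*

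$$g\triangleq(v-z)/\mu_z\in\partial(\lambda|\cdot|)(z)-\partial\psi(z).$$

*If $z\ne0$, then $g=\operatorname{sign}(z)\phi'(|z|)$.*

*Proof:* Let $\psi(z)=\int_0^{|z|}\max(\lambda-\phi'_+(u),0)\,du$. The integrand is non-decreasing with values in $[0,\lambda]$, so $\psi$ is convex and $\lambda$-Lipschitz. If $z=0$, then $|g|\le\lambda$ and $0\in\partial\psi(0)$, which proves the claim.

By symmetry, it remains to treat $z>0$. Minimality gives $\phi'_-(z)\le g\le\phi'_+(z)$. By concavity, $\phi$ is differentiable at $z$ and $g=\phi'(z)\ge0$.

For $0<u\le z$, concavity gives $\phi(u)\ge gu$. For $u>z$, minimality gives

$$\mu_z\phi(u)\ge\mu_z\phi(z)+\mu_zg(u-z)-\tfrac12(u-z)^2\ge\mu_zgu-\tfrac12u^2.$$

By (6), $g\le\lambda$. Hence $\lambda-g\in\partial\psi(z)$. ∎

The next lemma is the main estimate. Its constants do not deteriorate as $w\to W$.

**Lemma 5.** *Let $0\le w\le W$ and $\delta\le1/2$. Let $H$ be symmetric with spectrum in $[\delta/2,2\delta]$, and put*

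$$M=(1+a)(1+b),\qquad D=(W-w)I+wH.$$

*Let $\Psi^\pm$ be convex and $\Lambda$-Lipschitz, with $\Psi^\pm(0)=0$. For a sequence $p_k$, write $d_k=p_k-p_{k-1}$ and $q_k=p_k+bd_k$. Suppose that, for $k_0\le k<k_1$,*

$$M(d_{k+1}-d_k)+Dd_k+Hp_k=f_k-g_{k+1},\tag{17}$$

*where $\|f_k\|\le\bar f$ and $g_{k+1}\in\partial\Psi^+(q_{k+1})-\partial\Psi^-(q_{k+1})$. Then $N_k\triangleq\|d_k\|^2+\delta\|p_k\|^2$ satisfies, for $k_0\le k\le k_1$,*

$$N_k\le C(1-cr)^{k-k_0}N_{k_0}+CB,\qquad B\triangleq\frac{\Lambda^2}\delta+\frac{\bar f^2}{\gamma r}.$$

*Proof:* We have $D-H=(W-w)(I-H)+(W-1)H$ and $MI-D=abI+w(I-H)$. Together with $D\succeq(W-w)I$, these give

$$H\preceq D\preceq MI,\qquad\tfrac\gamma3I\preceq D\preceq2W\gamma I.$$

Also $c\delta\le r\le\sqrt\delta$ and $\gamma r\le\delta$. With $\Lambda_1=\Lambda+\bar f$, it follows that

$$\Lambda_1^2\le2\delta B\le CrB,\qquad\bar f^2/\gamma\le rB.\tag{18}$$

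Put $\Delta=d_{k+1}-d_k$. By (17),

$$\|\Delta\|\le C(\gamma\|d_k\|+\delta\|p_k\|+\Lambda_1).\tag{19}$$

*Energy.* Let $E_k=\frac M2\|d_k\|^2+\frac12\|p_k\|_H^2$. Take the inner product of (17) with $d_{k+1}$, and use

$$2\langle(MI-D)d_k,d_{k+1}\rangle\le\|d_k\|^2_{MI-D}+\|d_{k+1}\|^2_{MI-D},$$

$$2\langle Hp_k,d_{k+1}\rangle=\|p_{k+1}\|_H^2-\|p_k\|_H^2-\|d_{k+1}\|_H^2.$$

Since $D\succeq H$, the result is

$$E_{k+1}\le E_k-\tfrac\gamma6\|d_k\|^2+\langle f_k-g_{k+1},d_{k+1}\rangle.\tag{20}$$

*Shifted potential.* Define

$$U_k=\Psi^+(q_k)-\Psi^-(q_k+d_k).$$

The two subgradient inequalities give

$$\langle g_{k+1},d_{k+1}\rangle\ge\Psi^+(q_{k+1})-\Psi^+(q_{k+1}-d_{k+1})-\Psi^-(q_{k+1}+d_{k+1})+\Psi^-(q_{k+1}).$$

Now $q_{k+1}-d_{k+1}=q_k+b\Delta$ and $q_{k+1}=q_k+d_k+(1+b)\Delta$. By the Lipschitz property,

$$\langle g_{k+1},d_{k+1}\rangle\ge U_{k+1}-U_k-(1+2b)\Lambda\|\Delta\|.$$

Thus non-convexity costs only a multiple of the second difference $\Delta$. Insert this into (20), and bound $\langle f_k,d_{k+1}\rangle$ by $\bar f\|d_k\|+\bar f\|\Delta\|$. Then (18), (19) and Young's inequality give

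$$E_{k+1}+U_{k+1}\le E_k+U_k-\tfrac\gamma8\|d_k\|^2+C\Lambda_1\delta\|p_k\|+CrB.\tag{21}$$

*Cross term.* As is customary for damped oscillators, we add a product of position and velocity. Let $X_k=M\langle d_k,p_{k-1}\rangle$. By (17), (18) and Young's inequality,

$$\begin{aligned}X_{k+1}-X_k&=M\|d_k\|^2-\|p_k\|_H^2+\langle f_k-g_{k+1}-Dd_k,p_k\rangle\\&\le-\tfrac\delta4\|p_k\|^2+C(1+\gamma^2/\delta)\|d_k\|^2+CB.\end{aligned}\tag{22}$$

*Combination.* Set $V_k=E_k+U_k+\eta rX_k$, where $\eta>0$ is small and depends only on $a$ and $b$. We have $r(1+\gamma^2/\delta)\le2\gamma$. Since $\delta/r\le C$, we also have

$$C\Lambda_1\delta\|p_k\|\le\tfrac{\eta r\delta}8\|p_k\|^2+C'\Lambda_1^2/\eta.$$

For small $\eta$, (21) and (22) therefore give

$$V_{k+1}\le V_k-\tfrac\gamma{16}\|d_k\|^2-\tfrac{\eta r\delta}8\|p_k\|^2+CrB\le V_k-crN_k+CrB.$$

Moreover, $\frac14N_k\le E_k\le CN_k$, $\ r|X_k|\le2MN_k$, and $|U_k|\le C\sqrt{BN_k}$. For small $\eta$, it follows that

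$$\tfrac18N_k-CB\le V_k\le CN_k+CB.$$

Hence $V_{k+1}\le(1-cr)V_k+CrB$. Iterating this inequality proves the lemma. ∎

### B. Proof of Theorem 3

*1) The matrix.* Let $Q=A^\dagger A$ and $H=Q_{SS}$. Let $\mathcal G$ be the event that $H$ has spectrum in $[\delta/2,2\delta]$, that all $Q_{ii}\le2\delta$, and that $\sigma_{\min}(A)\ge\sqrt n/4$. We use three standard facts.

- For a fixed unit vector $v$, $|\|Qv\|^2-\delta|\le\delta/4$ with probability at least $1-2e^{-cm}$ [19, Lemma 5.3.2].
- The unit sphere of $\mathbb R^s$ has a net of at most $9^s$ points on which the modulus of every symmetric quadratic form attains at least half its norm [19, Ch. 4].
- $\sigma_{\min}(A)\ge\sqrt n-\sqrt m-u$ with probability at least $1-e^{-u^2/2}$ [20, Theorem II.13].

They show that $\mathcal G$ fails with probability at most $2(9^s+n)e^{-cm}+e^{-cn}$. On $\mathcal G$, for $p$ supported on $S$ and $v$ in the range of $Q$,

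$$\|Qp\|\le\sqrt{2\delta}\,\|p\|,\qquad\max(\|v_S\|,\|v\|_\infty)\le\sqrt{2\delta}\,\|v\|.\tag{23}$$

*2) The restricted iteration.* Modify IPP by setting the entries of $z_{k+1}$ outside $S$ to zero at every step. From now on, $x_k$ and $z_k$ denote these restricted iterates. We will show that they coincide with those of IPP. We identify vectors supported on $S$ with vectors in $\mathbb R^s$.

On $\mathcal G$, the identity $x_0=Qx^\natural+A^\dagger e$ and (23) give

$$\|x_0\|_\infty\le2\delta\|x^\natural\|+4\sqrt2\,\delta\epsilon/\sqrt m<t_1.$$

So $z_1=0$ in both iterations.

Put $q_k=z_k-x^\natural$ for $k\ge1$, and define

$$p_0=-x^\natural,\qquad p_{k+1}=(1-\mu_x)p_k+\mu_xq_{k+1}.$$

These vectors are supported on $S$. With $d_k=p_k-p_{k-1}$, we have $q_k=p_k+bd_k$, $p_1=-x^\natural$ and $d_1=0$.

Projection onto $\mathcal A_\epsilon$ does not change the component in $\ker A$. By induction,

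$$x_k-x^\natural=(I-Q)p_k+\zeta_k,\qquad\zeta_k\triangleq Q(x_k-x^\natural).\tag{24}$$

Since $x_k$ and $x^\natural$ are feasible, $\|\zeta_k\|\le8\epsilon/\sqrt n$.

For $k\ge1$, the proximal step on $S$ reads

$$(1+a)q_{k+1}+g_{k+1}=aq_k+(I-H)(p_k+wd_k)+(\tilde\zeta_k)_S,$$

where the entries of $g_{k+1}$ are as in Lemma 4. Substituting $q_k=p_k+bd_k$ gives exactly (17), with $f_k=(\tilde\zeta_k)_S$.

By (23), we can take $\bar f=C\delta\epsilon/\sqrt m$. In loop $j$, sum the two convex functions of Lemma 4 over the entries of $x^\natural+q$ in $S$, and subtract their values at $q=0$. This gives $\Psi^\pm$ with $\Lambda=\sqrt s\,t_j/\mu_z=\delta R_j/\mu_z$. Therefore

$$B\le C\delta(R_j^2+\nu^2)\le C\delta R_j^2.$$

*3) The error of the restricted iteration.* By Lemma 5, there is $C_1\ge1$ such that loop $j$, started at index $k_0$, satisfies

$$N_k\le C_1(1-cr)^{k-k_0}N_{k_0}+C_1\delta R_j^2.$$

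We claim that $N_{k_0}\le8C_1\delta R_j^2$. For $j=1$ we take $k_0=1$, where $N_1=\delta\|x^\natural\|^2\le\delta R_1^2$. Each completed loop is long enough that $8C_1(1-cr)^{k-k_0}\le1$ at its end. There, $N_k\le2C_1\delta R_j^2\le8C_1\delta R_{j+1}^2$, which proves the claim by induction.

Thus, on $\mathcal G$,

$$N_k\le C\delta R_j^2\tag{25}$$

at the start of loop $j$ and throughout it. This includes the whole infinite last loop. With (24), it gives (7) for the restricted iterates. By (23) and (24), we also have

$$(\tilde x_k)_{S^c}=(\tilde\zeta_k-Q\tilde p_k)_{S^c},\qquad\|\tilde\zeta_k-Q\tilde p_k\|\le C\big(\sqrt{N_k}+\sqrt\delta\,\nu\big).\tag{26}$$

*4) Agreement with IPP.* Let $O$ be an orthogonal matrix that fixes every vector supported on $S$. Replacing $A$ by $AO^T$ preserves its distribution and the vector $y$. In the restricted iteration, it replaces each $x_k$ by $Ox_k$. It leaves $z_k$ for $k\ge1$, the step norms, and the loop lengths unchanged. So for each fixed $k$, the law of $(\tilde x_k)_{S^c}$ is rotation invariant.

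A coordinate of a uniform unit vector in $\mathbb R^N$ exceeds $u$ in modulus with probability at most $2e^{-Nu^2/2}$ [21, Lemma 2.2]. Let $K'=\lceil C_2nK\rceil$, with $C_2\ge1$ chosen in step 5. For a constant $\eta>0$, a union bound gives

$$\|(\tilde x_k)_{S^c}\|_\infty\le\eta\sqrt{\delta/s}\,\|(\tilde x_k)_{S^c}\|\qquad(1\le k\le K'),\tag{27}$$

except with probability at most $2nK'e^{-\eta^2m/(4s)}$.

On $\mathcal G$, (25) and (26) bound the right side of (27) by $C\eta t_j$, where $j$ is the loop that produces $z_{k+1}$. Fix $\eta$ with $C\eta<1$. Outside $S$, the argument of the proximal mapping is $\mu_z\tilde x_k$, so IPP itself sets those entries to zero. By induction, the two iterations agree up to index $K'+1$.

Since $m\ge Cs\log(nK)$, the event $\mathcal G$ and (27) hold together with probability at least $1-e^{-cm/s}$. This proves (a).

*5) The last loop.* Under the assumptions of (b), estimate (25) places the moduli of all entries of $(z_k)_S$ in the last loop strictly inside the region where $\phi_L$ is constant. By Lemma 4, $g_{k+1}=0$ there. Applying Lemma 5 with $\Psi^\pm=0$ gives

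$$N_k\le C\delta\big((1-cr)^{k-K}R_L^2+\nu^2\big)\qquad(k\ge K).\tag{28}$$

The vector $\tilde\zeta_k-Q\tilde p_k$ lies in the range of $Q$. So (23), (26) and (28) yield

$$\|(\tilde x_k)_{S^c}\|_\infty\le C\sqrt s\,(1-cr)^{(k-K)/2}\,t_L+C\delta\nu.$$

Since $K\ge1/r$, the first term is below $t_L/2$ for all $k\ge K'$ if $C_2$ is large. The second is below $t_L/2$ by assumption. Hence the two iterations agree forever. For $\epsilon=0$ we have $\nu=0$, and (24) and (28) give the stated rate.

Let $\epsilon>0$. Because $g_{k+1}=0$, the last loop is also a trajectory of (3) for the indicator of the subspace of vectors supported on $S$. That function is convex and semialgebraic, and the trajectory is bounded. By Theorem 1 with $\rho=0$, the trajectory converges to a critical point of the corresponding convex cost. That cost has minimum zero, attained at $(x^\natural,x^\natural)$. So the limit is $(\bar x,\bar x)$, with $\bar x$ feasible and supported on $S$. On $\mathcal G$,

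$$\|\bar x-x^\natural\|\le\sqrt{2/\delta}\,\|Q(\bar x-x^\natural)\|\le C\epsilon/\sqrt m.$$

By (25), the entries of $\bar x$ on $S$ are non-zero, and their moduli lie strictly inside the constant region of $\phi_L$. Thus $\bar x$ locally minimizes $J$, and $(\bar x,\bar x)$ locally minimizes $F$. ∎

### C. Proof of Proposition 1

For large $k$, the vector $z_k$ is supported on $S$ and $g_k=0$. Put $p_k=(I-H)^{-1}(x_k-x^\natural)_S$. The projection step gives $(z_k-x^\natural)_S=p_k+bd_k$, so (17) holds with zero right side.

For $w=a=b=0$, it reads $p_{k+1}=(I-H)p_k$. This proves the second claim.

For the first claim, let $h$ be an eigenvalue of $H$. Then $D_h\triangleq W-w(1-h)<0$. The characteristic polynomial on that eigenspace is

$$M(\xi-1)^2+D_h(\xi-1)+h\xi.$$

It is positive for all real $\xi\le1$, and the product of its roots is $1-D_h/M>1$. So both roots lie outside the unit circle. A solution that tends to zero must therefore vanish, and $z_k=x^\natural$ for all large $k$.

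It remains to consider $x_k$. From then on, $(x_k-x^\natural)_S=0$ and $x_{k+1}-x^\natural=(1-\mu_x)(x_k-x^\natural)$. Thus $z_k$ and $(x_k)_S$ are eventually constant, and this is the sense in which the first claim is meant. If $\mu_x=1$, the whole of $x_k$ is eventually constant. If $\mu_x<1$, at most a geometrically decaying remainder outside $S$ survives, and it does not affect $z_k$. ∎
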